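# Optimal Common Contract with Low-Dimensional Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who must offer one contract to $n$ heterogeneous agents. Xiao, Wang, Chen, Tang and Yang proved that finding the optimal contract is strongly NP-complete when costs are arbitrary. We consider costs that are inner products of a $d$-dimensional type of the agent and a $d$-dimensional attribute vector of the action. We first show that the problem is strongly NP-complete already for $d=2$. We then prove our main result: for $d=49$ and every $\varepsilon>0$, no polynomial-time algorithm achieves approximation ratio $(1-\varepsilon)\ln n$, unless $\mathrm{NP}\subseteq \mathrm{DTIME}(N^{O((\log\log N)^3)})$. A known contract achieves ratio $1+\ln n$ for arbitrary costs. Under this assumption, the approximation threshold is therefore $\ln n$ in every fixed dimension $d\ge 49$.

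## 1 Introduction

In a principal-agent problem, one party chooses payments and the other chooses the work to be done. When there are many agents, the principal often has to publish a single payment schedule. A payment meant for one agent is then available to all the others.

Consider a delivery company that posts a fee for each kind of route. Routes differ in a few attributes, such as distance, load and number of stops. Each courier has her own cost per unit of each attribute. There may be many couriers and many routes, but a few numbers describe each of them. Does this make a good schedule easier to find?

Xiao et al. [1] introduced the common contract problem. They proved that it is strongly NP-complete, and gave an $O(\log n)$-approximation for a generalization with real number actions. They also gave an exact dynamic program for costs with increasing differences. That program covers the case of one attribute, if there are no ties among types or among attributes. Their hardness proof places no bound on the number of attributes.

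In this paper, we fix the number $d$ of attributes. Exact optimization becomes hard at $d=2$. With a larger but still constant $d$, approximation is asymptotically as hard as for arbitrary costs.

### 1.1 Our Contribution

We prove two theorems.

1. The problem is strongly NP-complete for $d=2$ (Theorem 1). This brings the hardness theorem of [1] down to the first dimension that their dynamic program does not cover.
2. For $d=49$ and every $\varepsilon>0$, the problem has no polynomial-time $(1-\varepsilon)\ln n$-approximation unless $\mathrm{NP}\subseteq \mathrm{DTIME}(N^{O((\log\log N)^3)})$ (Theorem 2). This is our main result. It matches the known upper bound, including the leading constant.

The assumption in Theorem 2 is stronger than $\mathrm P\ne\mathrm{NP}$. We do not claim that 49 is the least dimension for which the theorem holds.

### 1.2 Other Related Works

The common contract problem is a form of unit-demand envy-free pricing with unlimited supply, with agents as buyers and actions as items. Guruswami et al. [2] gave a logarithmic approximation for that problem and proved it APX-hard. Briest and Krysta [3] and Briest [4] obtained lower bounds of the form $\log^{\varepsilon} n$ for min-buying and envy-free pricing.

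The closest lower bound is due to Chalermsook, Chuzhoy, Kannan and Khanna [5]. They rule out ratio $\log^{1-\varepsilon}(m+n)$, where $m$ is the number of items, unless NP has quasi-polynomial algorithms. Chalermsook, Laekhanukit and Nanongkai [6] give nearly tight bounds in terms of $m$ under the Exponential Time Hypothesis. These results do not bound the dimension. Theorem 2 gives a larger factor than [5], under a weaker assumption, and in fixed dimension.

Chalermsook, Elbassioni, Nanongkai and Sun [7] study a different geometric model, in which a buyer considers the items that dominate her in every coordinate. They prove APX-hardness in dimension four, and stronger bounds when the dimension grows with the instance. Guruganesh et al. [8] and Castiglioni et al. [9] study heterogeneous agents whose actions are hidden and have random outcomes. In our model the action is observed.

Several of our tools are borrowed. Geometrically increasing budgets come from the pricing reductions [3–6]. Building sets over the answers of a two-prover game follows the set cover reductions [10, 11]. We also use Kronecker substitution, and we neutralize small moduli with a highly divisible multiplier, much as in the $W$-trick of additive number theory [12]. Section 3 uses Myerson's virtual values [13]. The main new step combines an integer encoding with random affine masks, which keeps the reduction sound in constant dimension (Lemmas 2–5).

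## 2 Problem Description

We use the model of [1]. There are $n$ agents and $m$ actions. Action $j$ gives the principal a reward $\rho_j\ge0$ and costs agent $i$ an amount $c_{i,j}\ge0$. There is also a zero action, with no reward, cost or payment. The principal announces payments $t_1,\dots,t_m\ge0$. Each agent takes an action maximizing $t_j-c_{i,j}$, breaking ties in favor of the principal. The principal's payoff is the sum of $\rho_j-t_j$ over the agents' choices.

**Definition 1.** An instance has *dimension $d$* if it is given by types $\theta_i\in\mathbb Q^d_{\ge0}$ and attribute vectors $w_j\in\mathbb Q^d_{\ge0}$ with $c_{i,j}=\langle\theta_i,w_j\rangle$.

We call $v_{i,j}=\rho_j-c_{i,j}$ the *value* of action $j$ to agent $i$, and $p_j=\rho_j-t_j$ its *price*. An agent maximizes $v_{i,j}-p_j$, and the principal collects the price. When all costs are positive, the principal can *withhold* an action by paying zero for it, since nobody then takes it.

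**Example 1.** Take types $(1,2)$ and $(2,1)$, and actions with attributes $(3,1)$ and $(1,3)$ and rewards 12 and 9. The first agent has values $(7,2)$ and the second has values $(5,4)$. Separate contracts would earn 12. The best common contract sets prices $(7,4)$ and earns 11. Neither agent has lower costs for both actions, so increasing differences fails.

The next lemma lets us design values without regard to signs.

**Lemma 1.** *Let $x_1,\dots,x_n,y_1,\dots,y_m\in\mathbb Q^d$, where every $y_j$ has last coordinate 1, and let $B\ge0$. One can compute in polynomial time an instance of dimension $d$ with values $v_{i,j}=\langle x_i,y_j\rangle$, positive costs, and rewards at least $B$.*

*Proof.* Let $M$ bound the absolute values of all entries. For $k<d$, put $\theta_{i,k}=M+x_{i,k}$ and $w_{j,k}=M-y_{j,k}$. Put
$$w_{j,d}=1,\qquad \theta_{i,d}=M'-x_{i,d}-M\sum_{k<d}\theta_{i,k},\qquad \rho_j=M'-M\sum_{k<d}y_{j,k}.$$
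Expanding gives $\rho_j-\langle\theta_i,w_j\rangle=\langle x_i,y_j\rangle$. Choose $M'$ so large that all $\theta_{i,d}\ge1$ and all $\rho_j\ge B$. ∎

## 3 Hardness in Two Dimensions

The decision version of the problem asks whether the principal can earn at least a given amount.

**Theorem 1.** *The decision version is strongly NP-complete for instances of dimension 2.*

*Proof.* Once each agent's action is given, the best payments inducing those actions solve a linear program. Hence the problem is in NP.

We reduce from 3-colorability of planar graphs, which is NP-complete [14]. Let $G$ be a planar graph with $n'$ vertices, $Y$ edges and no isolated vertex. In polynomial time, one can draw the vertices as disjoint vertical segments and the edges as horizontal segments that meet only the segments of their endpoints [15, 16]. Perturb the drawing so that parallel segments lie on distinct lines. Number the vertices from left to right and the edges from bottom to top.

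Let $I_b$ be the smallest interval containing the numbers of all edges at vertex $b$. Then
$$\text{if edge $y$ joins $b<b'$, then } y\notin I_c \text{ for all } b<c<b'. \tag{1}$$

*A problem on a grid.* Let $X=3n'+2$. A *site* is a point $(x,y)\in\{0,\dots,X\}\times\{1,\dots,Y\}$. If edge $y$ joins $b<b'$, define
$$A(x,y)=\begin{cases}\{\pm1,\pm2\}&\text{if }x=3b+2,\\ \{0\}&\text{if }x\not\equiv2\pmod 3\text{ or }3b+2<x<3b',\\ \{0,\pm1,\pm2\}&\text{otherwise.}\end{cases}$$
For every vertex $c$ and all $y,y+1\in I_c$, *pair* the sites $(x,y)$ and $(x,y+1)$, where $x=3c+(y\bmod 2)$. The pairs are disjoint, and paired sites have $A=\{0\}$. A *cell* is a pair or an unpaired site.

A *height function* is an integer function $e$ on the sites such that

- $e(0,y)=0$;
- $e(x+1,y)-e(x,y)\in A(x,y)$ for $x<X$;
- paired sites have equal heights.

Given a height function, $e(3c,y)$ is the same for all $y\in I_c$. Its residue modulo 3 is a proper coloring of $G$.

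Conversely, take a proper coloring with colors $0,1,2$. In the row of an edge joining $b<b'$, put 0 in columns $0,1,2$. In columns $3c,3c+1,3c+2$, put the color of $b'$ if $b<c<b'$, and the color of $c$ otherwise. By (1), this is a height function, and its values lie in $\{0,1,2\}$.

*The instance.* Let $K=1000X^2Y^2$ and $\Phi(x,y)=K+2Kx+20(x^2+x)+10y^2$.

- **Agents.** Site $(x,y)$ has one agent, located at $(\xi_x,y)$. Here $\xi_x=x$ for $x\ge1$, and $\xi_0=-10y^2/(K+10)$ depends on the row.
- **Actions.** Consider a cell with lowest site $(x,y)$. Let $\kappa=1$ for a pair and $\kappa=0$ otherwise. For each $\delta\in A(x,y)$, the cell has an action $j$ whose value at location $(\xi,y')$ is
$$V_j(\xi,y')=\Phi(x,y)+\gamma_j\,(\xi-2x+X)+10(2y+\kappa)(y'-y),$$
where $\gamma_j=K+10(2x+1)+\delta$.
- **Costs.** The agent at $(\xi,y')$ has type $(X+1-\xi,\,Y+1-y')$. Action $j$ has attributes $(\gamma_j,\,10(2y+\kappa))$ and reward $V_j(X+1,Y+1)>0$.

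These positive costs and rewards produce the values $V_j$. After multiplying types and rewards by $K+10$, all data are polynomially bounded integers. The choice of $K$ ensures that, for any two nonzero actions,
$$(X+1)\,|\xi_0|\,|\gamma_j-\gamma_{j'}|<1. \tag{2}$$

*An upper bound.* Fix payments and a row $y$. Suppose the agent of site $(x,y)$ takes action $j_x$ and has utility $u_x$. For the zero action, put $V=0$ and $\gamma=0$. Each agent can take the zero action or copy her left neighbor, so
$$u_0\ge0,\qquad u_{x+1}\ge u_x+\gamma_{j_x}(\xi_{x+1}-\xi_x). \tag{3}$$
The row pays $\sum_x\big(V_{j_x}(\xi_x,y)-u_x\big)$. By (3), this is at most $\sum_x V_{j_x}(\varphi_x,y)$, where
$$\varphi_0=-X+(X+1)\xi_0,\qquad \varphi_x=2x-X\quad(x\ge1).$$
Equality holds exactly when all the inequalities (3) are tight. Let the target payoff be
$$r^*=\sum_{(x,y)}\max_jV_j(\varphi_x,y).$$

We identify the maximizers. Take an action $j$ with parameters $x,y,\kappa,\delta$, and a site $(x',y')=(x+\bar x,y+\bar y)$. Then
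$$\Phi(x',y')-V_j(2x'-X,y')=20\bar x^2-2\delta\bar x+10\bar y(\bar y-\kappa).$$
This is zero if the site belongs to the cell of $j$, and at least 10 otherwise. In column 0, replacing $-X$ by $\varphi_0$ changes each comparison between nonzero actions by less than 1, by (2). The maximum there is $K-10Xy'^2>0$. So the maximizers at every site are exactly the actions of its own cell.

*If the payoff reaches $r^*$,* then every agent takes an action of her own cell and (3) is tight. Let $U(x,y)=Kx+10(x^2+y^2)$. Put $e(0,y)=0$, and for $x\ge1$ let $e(x,y)$ be the agent's utility minus $U(x,y)$.

Tightness gives $e(1,y)=0$. It also shows that each later horizontal difference of $e$ is the parameter $\delta$ of the chosen action. The two agents of a pair take the same action, so their utilities differ by $10(2y+1)$ and their heights agree. Thus $e$ is a height function.

*Conversely,* let $e$ be a height function with values in $\{0,1,2\}$. In each cell, offer only the action with $\delta=e(x+1,y)-e(x,y)$, taking $\delta=0$ if $x=X$. Choose its payment so that its utility at the point $(x,y)$ is $U(x,y)+e(x,y)$. This payment is nonnegative.

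At the site $(x',y')=(x+\bar x,y+\bar y)$, the function $U+e$ exceeds the utility of this action by
$$10\bar x(\bar x-1)-\delta\bar x+10\bar y(\bar y-\kappa)+e(x',y')-e(x,y).$$
This is zero if $\bar x\in\{0,1\}$ and $\bar y\in\{0,\kappa\}$, and at least 6 otherwise. By (2), the action of a site in column 0 remains best at $(\xi_0,y)$, where its utility is $10y^2+(K+10)\xi_0=0$.

Hence the action of her own cell is optimal for every agent, and these choices make (3) tight. The payoff is $r^*$. So $r^*$ is attainable exactly when $G$ is 3-colorable. ∎

## 4 Approximation in Fixed Dimension

Our agents will come in $L$ levels, each of which could contribute about the same amount. For a satisfiable formula, the principal collects almost everything from every level. Otherwise, selling to one level exposes cheap actions to all higher levels.

The difficulty is to describe, with boundedly many numbers, which actions an agent likes. We make many copies of each action and express the condition as one integer equation. The copy that satisfies the equation carries information about the agent, which the principal might exploit. A random affine mask prevents this.

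### 4.1 The Starting Problem

Consider a 3CNF formula with variables $1,\dots,N$, in which each clause has three distinct variables and each variable occurs in exactly five clauses. Let $u=(u_1,\dots,u_r)$ be a tuple of variables and $C=(C_1,\dots,C_r)$ a tuple of clauses. Write $C\sim u$ if $u_k$ occurs in $C_k$ for every $k$.

A *label* $a$ of $C$ consists of a satisfying assignment for each $C_k$, so $C$ has $7^r$ labels. For $C\sim u$, the *projection* $\pi_{u,C}(a)\in\{0,1\}^r$ lists the values that $a$ gives to $u_1,\dots,u_r$.

We use the following consequence of the PCP theorem and parallel repetition (Feige [11, Section 2], Raz [17]).

> There is a constant $\gamma>0$ such that every language in NP reduces in polynomial time to such formulas, with the following properties. A yes-instance is satisfiable. For a no-instance, every $r$, and all choices of labels $a_C$ and strings $b_u$, the probability over uniform $u$ and uniform $C\sim u$ that $\pi_{u,C}(a_C)=b_u$ is at most $2^{-\gamma r}$.

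Fix a rational $\varepsilon\in(0,1)$ and a large integer $L$. Choose a prime $q\in(L,2L]$, and put
$$r=\lceil 5\gamma^{-1}\log_2L\rceil,\qquad T=q\,7^r,\qquad \Delta=\lceil L^{3/4}\rceil!,\qquad D=(\log L)^2(\log N+L^{3/4}).$$
Constants in $O(\cdot)$ may depend on $\varepsilon$, but not on $N$ or $L$.

In a no-instance, any two partial labelings $(a_C)$ and $(a'_C)$ satisfy
$$\Pr_{u,\ C\sim u,\ C'\sim u}\big[a_C,\ a'_{C'}\text{ are defined and }\pi_{u,C}(a_C)=\pi_{u,C'}(a'_{C'})\big]\le L^{-5}, \tag{4}$$
where $C$ and $C'$ are independent given $u$. Indeed, extend both labelings arbitrarily, and choose each $b_u$ at random as $\pi_{u,C'}(a'_{C'})$.

A *hash function* is a map $h(b)=h_0+\sum_kh_kb_k \bmod q$ on $\{0,1\}^r$, with coefficients in $\{0,\dots,q-1\}$. For uniformly random $h$, the values $h(b)$ are uniform and pairwise independent. We call $(C,a)$ *active* for $(u,h)$ if $C\sim u$ and $h(\pi_{u,C}(a))=0$.

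### 4.2 The Construction

We first turn activity into an equation.

**Lemma 2.** *One can compute positive integers $Z,W_1,W_2$, integers $\alpha(C,a)$ and $\eta(u,h)$, and, for each $(C,a)$ active for $(u,h)$, a vector $\sigma=\sigma(u,h,C,a)\in(\Delta\mathbb Z)^2$. All have $O(D)$ bits, and they satisfy the following.*

1. *For $\nu=1,2$, we have $0\le\sigma_\nu\le W_\nu/T^{12}$ and $T\le W_\nu/T^{12}$.*
2. *Let $z\in\mathbb Z^2$ with $|z_2|\le8TW_2$. Then $\eta(u,h)\,\alpha(C,a)=Zz_1+z_2$ if and only if $(C,a)$ is active for $(u,h)$ and $z=\sigma(u,h,C,a)$.*

*Proof.* Each variable shares a clause with at most ten others. Color the variables greedily with 11 colors, so that the variables of each clause have distinct colors.

Represent $(C,a)$ by a vector $(e_0,\dots,e_{R-1})\in\{0,\dots,N\}^R$, where $R=22r+1$. One entry is the constant 1. For each $k\le r$ and each color, two entries give the name and the truth value of the variable of that color in $C_k$. Both are 0 if there is no such variable.

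Given $u$, let $u'_k$ and $b_k$ be the two entries for position $k$ and the color of $u_k$. Then $C\sim u$ exactly when
$$f_1=\sum_{k=1}^r(N+1)^{k-1}(u'_k-u_k)$$
vanishes. Let $Q$ be the least power of $q$ with $Q\ge(N+1)^r$, and put $P=qQ$. Since $|f_1|<Q$, the pair $(C,a)$ is active exactly when $P$ divides $f_1+Q(h_0+\sum_kh_kb_k)$.

This expression is a linear form in $e$, with coefficients depending only on $(u,h)$. Reduce its coefficients modulo $P$ to obtain $f=\sum_k\lambda_ke_k$ with $0\le\lambda_k<P$. Put
$$X=16T^{13}\Delta R^2P^2,\qquad \alpha=\sum_ke_kX^k,\qquad \eta=\Delta\sum_k\lambda_kX^{R-1-k},$$
$$Z=PX^{R-1},\qquad W_2=X^{R-1}/(16T),\qquad W_1=XW_2.$$
Separating the powers of $X$ below $X^{R-1}$ from the others gives
$$\eta\alpha=\Delta\big(X^{R-1}I+J\big),$$
where $I\equiv f\pmod X$, $\ 0\le I\le R^2P^2X^{R-1}$ and $0\le J\le R^2P^2X^{R-2}$.

Since $P\mid X$, the pair is active exactly when $P\mid I$. In that case set $\sigma=(\Delta I/P,\ \Delta J)$. This vector satisfies item 1 and solves the equation in item 2.

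Conversely, suppose $z$ solves the equation. Then $z_2\equiv\Delta J\pmod{X^{R-1}}$, and $|z_2-\Delta J|\le9TW_2<X^{R-1}$. Hence $z_2=\Delta J$ and $Pz_1=\Delta I$. The prime $q>L$ does not divide $\Delta$, so $P\mid I$ and $z=\sigma$.

Finally, $R=O(\log L)$ and $\log X=O\big(\log L\,(\log N+L^{3/4})\big)$, which gives the bound on the number of bits. ∎

A *mask* is a pair $\mu=(\mu_1,\mu_2)$ of affine functions on $[T]^6$, where the seven coefficients of $\mu_\nu$ lie in $\{0,\dots,W_\nu-1\}$. Both $\mu(s)$ and $\mu(s)+\sigma$ lie in the box
$$\mathcal Z=\{0,\dots,8TW_1\}\times\{0,\dots,8TW_2\}.$$
A random mask hides small shifts at two points, provided the shifts satisfy a congruence.

**Lemma 3.** *Let $s\ne s'$ be points of $[T]^6$, and let $\kappa$ be the greatest common divisor of the entries of $s-s'$. Let $\sigma,\sigma'\in\mathbb Z^2$ satisfy $\sigma\equiv\sigma'\pmod\kappa$ and $|\sigma_\nu|,|\sigma'_\nu|\le W_\nu/T^{12}$. For a uniformly random mask, the pairs*
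$$(\mu(s)+\sigma,\ \mu(s')+\sigma')\quad\text{and}\quad(\mu(s),\ \mu(s'))$$
*have total variation distance $O(T^{-6})$.*

*Proof.* Five applications of Bézout's identity give an integer vector $b$, with entries at most $T^5$ in absolute value, such that $\langle b,s-s'\rangle=\kappa$. The affine function
$$x\mapsto\sigma'_\nu+\frac{\sigma_\nu-\sigma'_\nu}{\kappa}\,\langle b,x-s'\rangle$$
takes the value $\sigma_\nu$ at $s$ and $\sigma'_\nu$ at $s'$. Its coefficients are integers of size $O(W_\nu T^{-6})$. Adding it to $\mu_\nu$ therefore changes the distribution of the coefficients of $\mu_\nu$ by $O(T^{-6})$. ∎

A *test* is a triple $\tau=(u,h,\mu)$. Put $B_k=L(1+\varepsilon)^k$ for every integer $k$. The instance is as follows.

- **Actions.**
  - A *block* is a tuple $(g,C,s,z)$ with $g\in[L]$, $s\in[T]^6$ and $z\in\mathcal Z$. We call $g$ its *group*.
  - The block contains one action $(g,C,s,z,a)$ for each label $a$ of $C$.
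  - A test *catches* this action if $(C,a)$ is active for $(u,h)$ and $z=\mu(s)+\sigma(u,h,C,a)$.
- **Agents.**
  - For every *level* $\ell\in[L]$, test $\tau$, tuple $C\sim u$ and point $s\in[T]^6$, there are $n_\ell=\lceil L(1+\varepsilon)^{L-\ell}\rceil$ identical agents.
  - The *own block* of such an agent $i$ is $(\ell,C,s,\mu(s))$.
  - Her set $S_i$ consists of all actions in her own block, together with all actions of groups $g<\ell$ that $\tau$ catches.
- **Costs and rewards.** These are given by the next lemma.

**Lemma 4.** *There is an instance of dimension 49, with positive costs and rewards at least $B_L$, in which every agent $i$ of level $\ell$ has*
$$B_\ell-1\le v_{i,j}\le B_\ell\quad(j\in S_i),\qquad v_{i,j}<0\quad(j\notin S_i).$$
*It can be constructed in time $2^{O(L+D)}$.*

*Proof.* For an agent $i$ with test $(u,h,\mu)$ and an action $j=(g,C,s,z,a)$, put
$$E_{i,j}=\eta(u,h)\,\alpha(C,a)+Z\mu_1(s)+\mu_2(s)-(Zz_1+z_2).$$
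Apply Lemma 2 to $z-\mu(s)$. It shows that the integer $E_{i,j}$ is zero exactly when the test catches $j$.

Moreover, $E_{i,j}$ is the inner product of a vector depending only on $i$ with the 9-dimensional vector
$$\big(\alpha(C,a),\ 1,\ s_1,\dots,s_6,\ Zz_1+z_2\big).$$
So $E_{i,j}^2$ is an inner product in dimension $\binom{10}{2}=45$.

Number the blocks consecutively. Let $o_i$ be the number of the own block of $i$, and $o'_j$ the number of the block of $j$. Choose an integer $K=2^{O(L+D)}$ larger than $B_L$, all $E_{i,j}^2$, and all $(o_i-o'_j)^2$. Define
$$v_{i,j}=B_\ell-K^{2(\ell-g)-1}E_{i,j}^2-K^{2(g-\ell)+1}(o_i-o'_j)^2.$$

If $g<\ell$, the last subtracted term is at most 1. The first subtracted term is zero if $j$ is caught, and at least $K$ otherwise.

If $g\ge\ell$, the first subtracted term is at most 1. The last is zero if $j$ lies in the own block of $i$, and at least $K$ otherwise. This proves the bounds on the values.

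Each power of $K$ is a function of the agent times a function of the action. Hence $v_{i,j}$ is an inner product in dimension $1+45+3=49$. The action's coordinate for the term $B_\ell$ is the constant 1, so Lemma 1 applies. There are $2^{O(D)}$ actions and $2^{O(L+D)}$ agents, and all numbers have $O(L(L+D))$ bits. ∎

### 4.3 Hardness

The next lemma is the core of the proof. In a no-instance, if the principal chooses actions from many of the blocks along a test, then the test almost always catches one of the chosen actions.

**Lemma 5.** *Consider a no-instance and a group $g$. Let $\Psi$ be a set of actions of group $g$, with at most one action from each block. For a test $\tau$, let $F(\tau)$ be the probability, over uniform $C\sim u$ and $s$, that the block $(g,C,s,\mu(s))$ meets $\Psi$. Then*
$$\mathbb E_\tau\big[F(\tau)\cdot\mathbf 1[\tau\text{ catches no action of }\Psi]\big]=O(L^{-9/8}).$$

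*Proof.* Let $\chi_{C,s,a}(z)$ be 1 if $(g,C,s,z,a)\in\Psi$, and 0 otherwise, for $z\in\mathbb Z^2$. Define
$$Y(\tau)=q\,\mathbb E_{C\sim u,\,s}\sum_{a:\,(C,a)\text{ active}}\chi_{C,s,a}\big(\mu(s)+\sigma(u,h,C,a)\big).$$
Define $Y^\circ(\tau)$ by the same formula with $\sigma$ replaced by 0. If $\tau$ catches no action of $\Psi$, then $Y(\tau)=0$. By Cauchy–Schwarz, it therefore suffices to prove $\mathbb E(Y-F)^2=O(L^{-9/4})$.

*Step 1: comparing $Y^\circ$ with $F$.* Fix $u$ and $\mu$. Let $F_b$ be the probability, over $C\sim u$ and $s$, that the block $(g,C,s,\mu(s))$ contains an action of $\Psi$ whose label projects to $b$. Then
$$F=\sum_bF_b,\qquad Y^\circ=q\sum_bF_b\,\mathbf 1[h(b)=0].$$
Pairwise independence gives $\mathbb E_h(Y^\circ-F)^2\le q\sum_bF_b^2$.

For fixed $\mu$ and $s$, the set $\Psi$ defines a partial labeling of the tuples $C$, and this labeling does not depend on $u$. Applying (4) for each pair $s,s'$ gives $\mathbb E_u\sum_bF_b^2\le L^{-5}$. Thus
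$$\mathbb E(Y^\circ-F)^2\le2L^{-4}.$$

*Step 2: comparing $Y$ with $Y^\circ$.* Expanding the square gives $\mathbb E(Y-Y^\circ)^2=\mathbb E_{s,s'}G(s,s')$, where
$$G(s,s')=q^2\,\mathbb E_{u,h,C,C'}\sum_{a,a'}\mathbb E_\mu\Big[\big(\chi(\mu(s)+\sigma)-\chi(\mu(s))\big)\big(\chi'(\mu(s')+\sigma')-\chi'(\mu(s'))\big)\Big].$$
The sum ranges over labels for which $(C,a)$ and $(C',a')$ are active. We abbreviate $\chi=\chi_{C,s,a}$ and $\chi'=\chi_{C',s',a'}$, and $\sigma,\sigma'$ are the corresponding shifts. The number of summands, multiplied by $q^2$, is at most $T^2$.

When $s\ne s'$, let $\kappa$ be as in Lemma 3. There are three cases.

1. **$s=s'$.** This has probability $T^{-6}$, and $G(s,s)\le T^2$. The contribution is at most $T^{-4}$.

2. **$\kappa$ divides $\Delta$.** Then $\sigma$, $\sigma'$ and $0$ are all congruent modulo $\kappa$. By Lemma 3, the four products obtained by expanding the bracket have the same expectation up to $O(T^{-6})$. Their signs cancel, so $G(s,s')=O(T^{-4})$.

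3. **$\kappa$ does not divide $\Delta$.** Then $L^{3/4}<\kappa<T$. Discard the two products with a negative sign. Choose $e\in\{0,\dots,\kappa-1\}^2$ with $e\equiv\sigma-\sigma'\pmod\kappa$. Lemma 3, applied to the shifts $\sigma-e$ and $\sigma'$, gives
$$\mathbb E_\mu\big[\chi(\mu(s)+\sigma)\,\chi'(\mu(s')+\sigma')\big]\le\mathbb E_\mu\big[\chi(\mu(s)+e)\,\chi'(\mu(s'))\big]+O(T^{-6}).$$
The other positive product already has this form, with $e=0$. Bounding each of the two by the sum over all $\kappa^2$ vectors $e$, we obtain
$$G(s,s')\le O(T^{-4})+2q^2\sum_e\Pr[\mathcal A_e].$$
Here $\mathcal A_e$ is the event that both blocks $(g,C,s,\mu(s)+e)$ and $(g,C',s',\mu(s'))$ contain an action of $\Psi$ with an active label.

   For fixed $\mu$ and $e$, these blocks define two partial labelings that depend on neither $u$ nor $h$. Two labels with different projections are both active with probability $q^{-2}$. Two with the same projection are both active with probability $q^{-1}$. By (4),
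$$\Pr[\mathcal A_e]\le q^{-2}+L^{-5}q^{-1}\le2q^{-2}.$$
Hence $G(s,s')\le4\kappa^2+O(T^{-4})$.

A given $\kappa<T$ divides all six entries of $s-s'$ with probability at most $(2/\kappa)^6$. Combining the three cases,
$$\mathbb E(Y-Y^\circ)^2\le O(T^{-4})+\sum_{\kappa>L^{3/4}}4\kappa^2\Big(\frac2\kappa\Big)^6=O(L^{-9/4}).$$
Together with Step 1, this proves the lemma. ∎

Write $\Pr_\ell$ for probability over a uniformly random agent $i$ of level $\ell$. In the next lemma, one should think of $f(j)$ as the level of the price of action $j$.

**Lemma 6.** *In a no-instance, every integer-valued function $f$ on the actions satisfies*
$$\sum_{\ell=1}^L\Pr\nolimits_\ell\Big[\min_{j\in S_i}f(j)=\ell\Big]\le1+O(L^{-1/8}).$$

*Proof.* From each block of group $\ell$ that contains an action with $f\le\ell$, choose one such action. Call the resulting set $\Psi_\ell$, and define $F_\ell$ from it as in Lemma 5.

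Condition on the test $\tau$, whose distribution is the same at every level. Let $\ell^*$ be the least $\ell\in[L]$ such that $\tau$ catches an action whose group and $f$-value are both at most $\ell$. Put $\ell^*=\infty$ if there is no such $\ell$.

- If $\ell>\ell^*$, that action lies in $S_i$ for every agent $i$ of level $\ell$ with test $\tau$. So the minimum is less than $\ell$.
- The level $\ell=\ell^*$ contributes at most 1.
- If $\ell<\ell^*$, no caught action in $S_i$ has $f\le\ell$. The minimum can equal $\ell$ only if the own block meets $\Psi_\ell$, which has probability $F_\ell(\tau)$. Moreover, $\tau$ catches no action of $\Psi_\ell$.

The conditional sum is therefore at most
$$1+\sum_{\ell=1}^L F_\ell(\tau)\,\mathbf 1[\tau\text{ catches no action of }\Psi_\ell].$$
Take expectations and apply Lemma 5 to each of the $L$ terms. ∎

We can now prove the main theorem.

**Theorem 2.** *For every $\varepsilon>0$, no polynomial-time algorithm approximates the optimal common contract within a factor $(1-\varepsilon)\ln n$ on instances of dimension 49, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O((\log\log N)^3)})$.*

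*Proof.* We may assume that $\varepsilon<1$ is rational. Use the instance of Lemma 4. Let $n_0=2^{O(D)}$ be the number of triples $(\tau,C,s)$ with $C\sim u$, and put $U=n_0L^2(1+\varepsilon)^L$. Level $\ell$ has $n_0n_\ell$ agents, and
$$U\le n_0n_\ell B_\ell\le(1+1/L)\,U,\qquad n\le\frac{2n_0L(1+\varepsilon)^L}{\varepsilon}=\frac{2U}{\varepsilon L}. \tag{5}$$

*Yes-instances.* A satisfying assignment gives labels $a_C$ and strings $b_u$ with $\pi_{u,C}(a_C)=b_u$ whenever $C\sim u$. Offer every action $(g,C,s,z,a_C)$ at price $B_g-1$, and withhold all other actions. The payments are nonnegative, because all rewards are at least $B_L$.

Consider an agent of level $\ell$ with $h(b_u)\ne0$. Her test catches no offered action. So the only offered action in $S_i$ is the one in her own block. Its value is at least its price, and she pays $B_\ell-1\ge(1-1/L)B_\ell$.

Such agents form a fraction $1-1/q$ of every level, and no other agent contributes a negative amount. By (5), the payoff is at least
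$$(1-1/L)^2\,LU. \tag{6}$$

*No-instances.* Take any payments. Let $f(j)$ be the least integer $k$ with $B_k\ge\max\{p_j,1\}$.

Suppose an agent $i$ of level $\ell$ takes an action $j$ with positive price. Then $v_{i,j}\ge p_j>0$, so $j\in S_i$ and $f(j)\le\ell$. Let $j'$ minimize $f$ on $S_i$. She weakly prefers $j$ to $j'$, and their values differ by at most 1. Therefore
$$p_j\le p_{j'}+1\le B_{f(j')}+1,\qquad f(j')\le\ell.$$
It follows that the payoff is at most
$$n+\sum_{\ell=1}^Ln_0n_\ell\sum_{k\ge0}B_{\ell-k}\Pr\nolimits_\ell\Big[\min_{S_i}f=\ell-k\Big].$$
Use $B_{\ell-k}=(1+\varepsilon)^{-k}B_\ell$ and (5), and apply Lemma 6 to $f+k$ for each $k$. The payoff is at most
$$\big(1+O(L^{-1/8})\big)\,U\sum_{k\ge0}(1+\varepsilon)^{-k}=\big(1+O(L^{-1/8})\big)\,\frac{1+\varepsilon}{\varepsilon}\,U. \tag{7}$$

*The gap.* The ratio of (6) to (7) is
$$\big(1-O(L^{-1/8})\big)\,\frac{\varepsilon L}{1+\varepsilon}.$$
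Take $L=\lceil\log N\,(\log\log N)^3\rceil$. Then $D=o(L)$, and (5) gives $\ln n\le\varepsilon L+o(L)$. The ratio is thus at least $(1-o(1))\ln n/(1+\varepsilon)$, which exceeds $(1-\varepsilon)\ln n$ for large $N$.

The instance is built in time $2^{O(L)}=N^{O((\log\log N)^3)}$. Running the approximation algorithm on it, and comparing the resulting payoff with (7), would distinguish yes-instances from no-instances in time $N^{O((\log\log N)^3)}$. ∎

Padding the vectors with zeros extends the theorem to every $d\ge49$.

### 4.4 An Approximate Contract

For completeness, we recall the matching upper bound, which is due to [2] for pricing and appears in [1] for real number actions. It holds for arbitrary costs.

1. Compute $y_i=\max\{0,\max_jv_{i,j}\}$, and order the agents so that $y_1\ge\dots\ge y_n$.
2. Choose $k$ maximizing $ky_k$.
3. Pay $t_j=\max\{\rho_j-y_k,\,0\}$ for each action $j$.

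No price is negative. If $y_k>0$, then for each of the first $k$ agents, an action of highest value maximizes her utility and has price $y_k$. So the payoff is at least $ky_k$. On the other hand, no contract earns more than
$$\sum_{i=1}^ny_i\le ky_k\sum_{i=1}^n\frac1i\le(1+\ln n)\,ky_k.$$
By Theorem 2, and under its assumption, no polynomial-time algorithm improves the leading term of this ratio in any fixed dimension $d\ge49$.

## References

[1] S. Xiao, Z. Wang, M. Chen, P. Tang and X. Yang. Optimal common contract with heterogeneous agents. arXiv, 2019; AAAI, 2020.

[2] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon and F. McSherry. On profit-maximizing envy-free pricing. SODA, 2005.

[3] P. Briest and P. Krysta. Buying cheap is expensive: Approximability of combinatorial pricing problems. *SIAM Journal on Computing*, 2011.

[4] P. Briest. Uniform budgets and the envy-free pricing problem. ICALP, 2008.

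[5] P. Chalermsook, J. Chuzhoy, S. Kannan and S. Khanna. Improved hardness results for profit maximization pricing problems with unlimited supply. APPROX, 2012.

[6] P. Chalermsook, B. Laekhanukit and D. Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. FOCS, 2013.

[7] P. Chalermsook, K. Elbassioni, D. Nanongkai and H. Sun. Geometric pricing: How low dimensionality helps in approximability. arXiv:1202.2840, 2012.

[8] G. Guruganesh, J. Schneider and J. Wang. Contracts under moral hazard and adverse selection. EC, 2021.

[9] M. Castiglioni, A. Marchesi and N. Gatti. Bayesian agency: Linear versus tractable contracts. EC, 2021.

[10] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 1994.

[11] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

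[12] B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 2008.

[13] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[14] M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.

[15] P. Rosenstiehl and R. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete & Computational Geometry*, 1986.

[16] R. Tamassia and I. Tollis. A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry*, 1986.

[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
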